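# Can one tell whether price and volatility jump together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of common jumps of an Itô semimartingale and its volatility from observations with mesh $\Delta_n$. Take a model with a bounded, nondegenerate diffusion volatility and independent square-integrable Lévy price jumps. For each $n$ we construct a second model, with coefficients bounded uniformly in $n$, in which price and volatility jump together and whose infinite sequence of observations has exactly the same law. The volatility jumps can be prescribed and made to accompany most price jumps, provided they are at most a small multiple of $\Delta_n^{1/4}$ and satisfy a variance constraint. For stable-like price jumps of index $\beta\in(1,2)$, they can carry asymptotically all the quadratic variation of the volatility. We deduce the minimax rates for testing for common jumps and for splitting the leverage effect into its continuous and discontinuous parts. The rates are exact for $1<\beta\le3/2$, and exact up to an arbitrarily small power of $\Delta_n$ for $3/2<\beta<2$. Finally, we consider a benchmark model with $\lambda_n\to\infty$ jumps per unit of time, where $\lambda_n=o(\Delta_n^{-1/4})$. As soon as the jump intensity may vary by a fixed factor, pooling the jumps improves the detection boundary by a factor of exact order $\sqrt{\log\lambda_n}$.

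## 1. Introduction

Whether volatility moves at the very instant of a price jump matters for hedging, since it determines whether jump risk and volatility risk can be handled separately. Jacod and Todorov [13] answer this question by comparing local volatility estimators on the two sides of each detected price jump. When the volatility is an Itô semimartingale and the sampling mesh is $\Delta_n$, each comparison has an error of order at least $\Delta_n^{1/4}$.

A sample may contain a great many price jumps, either because the time span is long or because the jumps have infinite activity. One would then expect the errors to average out, so that much smaller common jumps become visible. We show that this is false under the assumptions of [13]. At the scale $\Delta_n^{1/4}$, common jumps are in general not determined by the law of the observations.

The reason can be described simply. Past returns determine the current volatility only up to an error of order $\Delta_n^{1/4}$ (see [16]). If the jump intensity depends on this error, a price jump carries information about the volatility even when it does not change it. Suppose that price jumps are slightly more frequent when the volatility is lower than past returns suggest, and that they push it up. We show that the two effects can be made to cancel exactly.

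Our main result, Theorem 3.1, does this for every model in a standard family with diffusion volatility and Lévy jumps. We call the resulting model a *twin*. It depends on $\Delta_n$, so there is no conflict with the limit theorems of [13], which concern a fixed process. However, the bounds on its coefficients do not depend on $\Delta_n$, and its jump intensity can be kept within one percent, say, of the original one.

We then determine how far the methods of [13] can be improved. In the first two results below, the volatility is an Itô semimartingale with bounded coefficients, and the compensator of the price jumps is dominated by a truncated stable Lévy measure of index $\beta\in(1,2)$.

First, the tests of [13] weight a small price jump $x$ by $|x|^p$, and here they need $p>\beta$. For $\beta\le3/2$, we prove that the smallest detectable value of $\sum|\Delta X_t|^p(\Delta c_t)^2$, where $c$ is the squared volatility, has order $\Delta_n^{1/2}$ if $p>\beta$. It has order $\Delta_n^{p/(2\beta)}$ if $p<\beta$. So the restriction on $p$ marks a change of rate that no test can avoid.

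Second, for $\beta\le3/2$, the continuous and discontinuous parts of $[X,c]$ each have minimax rate $\Delta_n^{(2-\beta)/(4\beta)}$, although their sum can be estimated at the faster rate $\Delta_n^{(2-\beta)/4}$. For $\beta>3/2$ we obtain the optimal exponents in both problems.

Third, we fix an ordinary alternative, with common Poisson jumps of intensity $\lambda_n\to\infty$, $\lambda_n=o(\Delta_n^{-1/4})$. Under the null hypothesis we let the intensity of the price jumps vary by a fixed factor. The detection boundary is then of order $\Delta_n^{1/4}/\sqrt{\log\lambda_n}$. With a constant intensity, it is at most of order $\Delta_n^{1/4}/\sqrt{\lambda_n}$.

The approach of [13] has been extended to correlation tests in [10], to leverage effects in [1], and to noisy observations in [3, 4]. Lower bounds are known for a volatility jump at an unknown time [2] and for integrated volatility under jumps [11]. The closest result is that of Liu [15]. For *continuous* volatility and jump index $\beta>1$, he finds the minimax rate $\Delta_n^{(2-\beta)/4}$ for the leverage. Theorem 4.2 shows that this rate is lost for the continuous leverage once the volatility may jump. The lower bounds of [11, 15] hide variance in price jumps that are too small to be detected, and [15] does so with exact equality of laws. In Theorem 3.1 the price jumps may be arbitrarily large. We use the idea of [11, 15] as an additional ingredient when $\beta>3/2$.

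Our construction belongs to the family of mimicking results that goes back to Gyöngy [8]. Brigo and Mercurio [6] used the forward equation to build different diffusions with the same law on a grid, and Carr et al. [7] used it to exchange diffusion for jumps. We apply it to the joint law of the latent volatility and the past observations, and we recover a process through the superposition principle of [17]. We control this joint law by shifting the latent path, as in the filtering bounds of Bobrovsky and Zakai [5].

Section 2 gives the assumptions, and Section 3 describes the twins. Section 4 contains the statistical consequences, and Section 5 concludes. All proofs are in Section 6.

## 2. Setting and assumptions

The log-price $X$ is observed at the times $i\Delta_n$, where $\Delta_n\le1$ and $\Delta_n\to0$. Its continuous martingale part is $\int\sigma_t\,dW_t$, and $c_t=\sigma_t^2$. We write

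$$I(n,i)=((i-1)\Delta_n,i\Delta_n],\qquad \Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n},\qquad \Delta X_t=X_t-X_{t-}.$$

We refer to [12] for the general theory.

In Assumption (H-$r$) of [13], the jumps of $X$ are the values $\delta(t,z)$ of a predictable function at the atoms of a Poisson measure. One has $|\delta(t,z)|\le\Gamma_t\gamma(z)$, with $\Gamma$ locally bounded and $\gamma^r\wedge1$ integrable. Assumption (K-$1/2$), as used in the proofs of [13], covers every smooth function $\sigma=\Sigma(Z)$ of an Itô semimartingale $Z$ whose coefficients are locally bounded and whose jumps are dominated in the same way with $r=2$. In particular, the jump intensity may depend on the past of both $X$ and $\sigma$.

Our starting point is the following family of models with continuous volatility.

**Assumption (M).** We have

$$X_t=bt+\int_0^t\Sigma(Z_s)\,dW_s+J_t,\qquad Z_t=\int_0^ta(Z_s)\,ds+B_t,\tag{2.1}$$

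with the following properties:

(a) $W$ and $B$ are Brownian motions with constant correlation $\theta\in(-1,1)$.

(b) $J$ is a purely discontinuous Lévy martingale, independent of $(W,B)$. Its Lévy measure $\nu$ satisfies $\int x^2\nu(dx)<\infty$.

(c) $b$ is a constant, and $a$ is bounded and Lipschitz. The function $\Sigma$ is $C^2$ and bounded, with bounded derivatives. Moreover, $\Sigma'>0$ and $\underline\sigma=\inf\Sigma>0$.

For the minimax results we fix a horizon $T$, an index $\beta\in(1,2)$ and a constant $L\ge3$. We put

$$\nu_\beta(dx)=|x|^{-1-\beta}1_{\{0<|x|\le1\}}\,dx.$$

**Assumption (S-$\beta$).**

(a) $X$ is the sum of $\int b_t\,dt+\int\sigma_t\,dW_t$ and a purely discontinuous martingale whose jump measure has compensator $dt\,F_t(dx)$. We have $|b_t|\le L$, $1/L\le c_t\le L$ and $F_t\le L\nu_\beta$.

(b) $c_t=c_0+\int_0^tb'_s\,ds+M_t$, where $|b'_t|\le L$ and $M$ is a square-integrable martingale with $d\langle M\rangle_t\le L\,dt$.

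We denote by $\mathcal S$ the class of all such models, on arbitrary filtered spaces.

## 3. Twin models

Let $(X,Z)$ satisfy Assumption (M). We want a price jump of size $x$ to come with a jump of $Z$ of size $h(x)$. Here $h$ is a Borel function with $0<\|h\|=\sup|h|<\infty$. The common jumps will replace part of the Brownian motion of $Z$, so we require

$$\int h(x)^2\nu(dx)+\Big(|\theta|+\frac1{\underline\sigma}\int|xh(x)|\,\nu(dx)\Big)^2\le1.\tag{3.1}$$

**Theorem 3.1.** *Assume (M) and (3.1), and let $n\ge1$ and $\eta\in(0,1/2]$. On some filtered space there are a semimartingale $(\widetilde X,\widetilde Z)$, starting from $0$, and a predictable function $\phi_t(u)\in[0,1]$, defined for $|u|\le\|h\|$, with the following properties.*

*(a) The sequences $(\widetilde X_{i\Delta_n})_{i\ge0}$ and $(X_{i\Delta_n})_{i\ge0}$ have the same law. For each $t$, so do $\widetilde Z_t$ and $Z_t$.*

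*(b) The processes $\widetilde X_t-bt$ and $\widetilde Z_t-\int_0^ta(\widetilde Z_s)\,ds$ are martingales. The jump measure of $(\widetilde X,\widetilde Z)$ has compensator*

$$dt\,\nu(dx)\Big(\phi_t(0)\,\delta_{h(x)}(dz)+\big(1-\phi_t(h(x))\big)\,\delta_0(dz)\Big),\tag{3.2}$$

*where $\delta_z$ is the Dirac mass at $z$. The continuous martingale parts satisfy*

$$\begin{aligned}
d\langle\widetilde X^c\rangle_t/dt&=\widetilde c_t:=\Sigma(\widetilde Z_t)^2,\\
d\langle\widetilde X^c,\widetilde Z^c\rangle_t/dt&=\theta\,\Sigma(\widetilde Z_t)-\int xh(x)\int_0^1\phi_t(vh(x))\,dv\,\nu(dx),\\
d\langle\widetilde Z^c\rangle_t/dt&=1-\int h(x)^2\int_0^12(1-v)\,\phi_t(vh(x))\,dv\,\nu(dx).
\end{aligned}\tag{3.3}$$

*(c) We have $|\phi_t(u)-\phi_t(0)|\le\eta$. The expectation $\pi_t=\mathbb E(\phi_t(u))$ does not depend on $u$, and*

$$\pi_t\ge1-\frac{K\|h\|}{\eta\,\Delta_n^{1/4}}\qquad\text{for all }t\ge\sqrt{\Delta_n},\tag{3.4}$$

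*where $K$ depends only on $a$, $\Sigma$ and $\theta$.*

Thus the intensity of the price jumps of the twin lies between $(1-\eta)\nu$ and $(1+\eta)\nu$. On average, a proportion $\pi_t$ of these jumps comes with the prescribed volatility jump.

By the representation theorem for point processes ([9], Section II.7), the jumps can be generated on an extension of the space by a Poisson measure with intensity $dt\,\nu(dx)\,dv$ on $\mathbb R_+\times\mathbb R\times[0,2]$. An atom $(t,x,v)$ produces

$$\Delta\widetilde X_t=x\,1_{\{v\le1+\phi_t(0)-\phi_t(h(x))\}},\qquad\Delta\widetilde Z_t=h(x)\,1_{\{v\le\phi_t(0)\}}.\tag{3.5}$$

Hence the twin satisfies (K-$1/2$) in the form recalled above, and it satisfies (H-$r$) whenever $\int(|x|^r\wedge1)\,\nu(dx)<\infty$. The bounds do not depend on $n$, $h$ or $\eta$. We do not claim any regularity of $\phi_t$ in time.

**Remark 3.2.** Suppose that $\nu$ is finite, and take $h\equiv\alpha\Delta_n^{1/4}$ with $\alpha>0$. Then (3.1) holds for large $n$. After time $\sqrt{\Delta_n}$, the volatility of the twin jumps upward at all price jumps except a proportion at most $K\alpha/\eta$. Yet every test rejects with the same probability under the twin and under the original model, even if it uses an infinite time span.

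With infinite variation jumps, the two models can differ by much more.

**Corollary 3.3.** *Assume (M) with $\theta=0$ and $\nu=\nu_\beta$, where $1<\beta<2$. Let $1/(2\beta)<\varpi<1/2$. There are twins, with $\eta=\eta_n\to0$, in which all volatility jumps are positive and occur at price jumps of modulus larger than $\Delta_n^\varpi$, and for which*

$$\frac{\sum_{t\le T}(\Delta\widetilde c_t)^2}{[\widetilde c,\widetilde c]_T}\ \xrightarrow{\ \mathbb P\ }\ 1.$$

So a continuous volatility produces exactly the same data as a volatility that owes almost all of its quadratic variation to common jumps. The price jumps involved are much larger than the Brownian increments.

## 4. Consequences for testing and estimation

### 4.1. Preliminaries

We consider the functionals

$$U(p)=\sum_{t\le T}|\Delta X_t|^p(\Delta c_t)^2,\qquad\mathcal L^d=\sum_{t\le T}\Delta X_t\,\Delta c_t,\qquad\mathcal L^c=\langle X^c,c^c\rangle_T,$$

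where $p>0$. The first one vanishes exactly when there is no common jump on $[0,T]$. The other two are the discontinuous and continuous leverage effects of [1].

The rates are expressed through

$$s_n=\Delta_n^{1/4}\vee\Delta_n^{1-\beta/2},\qquad s_n'=\begin{cases}s_n,&\beta\le3/2,\\ s_n\Delta_n^\delta,&\beta>3/2,\end{cases}$$

where $\delta\in(0,1/4)$ is fixed and arbitrarily small. For small $s>0$ we put

$$\rho_p(s)=s^2\int_{\{|x|>s^{2/\beta}\}}|x|^p\,\nu_\beta(dx)\asymp\begin{cases}s^{2p/\beta},&p<\beta,\\ s^2\log(1/s),&p=\beta,\\ s^2,&p>\beta.\end{cases}$$

Our statistics are those of [13], with local estimators based on the characteristic function, as in [14]. Let $\Psi$ be a $C^2$ function with bounded derivatives such that $\Psi(e^{-y/2})=y$ for $y\in[0,L]$. Set

$$\widehat c(k)_i=\Psi\Big(\frac1k\sum_{j=1}^k\cos\big(\Delta^n_{i+j}X/\sqrt{\Delta_n}\big)\Big),\qquad k_n=\lceil\Delta_n^{-1/2}\rceil,\qquad\varepsilon_n=s_n^{2/\beta}.$$

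Call $i$ *interior* if $k_n<i\le[T/\Delta_n]-k_n$. Let $\mathcal I_n$ be the set of interior $i$ with $|\Delta_i^nX|>3\varepsilon_n$. With $D_i=\widehat c(k_n)_i-\widehat c(k_n)_{i-k_n-1}$, define

$$\widehat U_n(p)=\sum_{i\in\mathcal I_n}|\Delta_i^nX|^pD_i^2,\qquad\widehat{\mathcal L}_n^d=\sum_{i\in\mathcal I_n}\Delta_i^nX\,D_i.$$

### 4.2. Testing the null hypothesis "no common jump"

As in [13], the hypotheses are sets of paths. For $x>0$, let

$$\mathcal R_n(x)=\inf_{C_n}\Big(\sup_{\mathcal S}\mathbb P\big(C_n\cap\{U(p)=0\}\big)+\sup_{\mathcal S}\mathbb P\big(C_n^c\cap\{U(p)\ge x\}\big)\Big),$$

where $C_n$ ranges over all critical regions based on the observations in $[0,T]$.

**Theorem 4.1.** *Let $1<\beta<2$, $L\ge3$ and $p>0$.*

*(i) We have $\lim_{A\to\infty}\limsup_n\mathcal R_n(A\rho_p(s_n))=0$. This is achieved by $C_n=\{\widehat U_n(p)>\sqrt A\,\rho_p(s_n)\}$.*

*(ii) We have $\lim_{A\to0}\liminf_n\mathcal R_n(A\rho_p(s'_n))=1$.*

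In this setting the tests of [13] require $p\ge r>\beta$. Their critical values are of larger order than $\Delta_n^{1-r/2}$, because of the restriction on the window in Theorem 3.3(ii) there. For $p>\beta$, part (i) lowers this to $\Delta_n^{1/2}\vee\Delta_n^{2-\beta}$. Part (ii) shows that the exponent cannot be improved further, and that no test keeps this rate when $p<\beta$.

### 4.3. The two leverage effects

**Theorem 4.2.** *Let $1<\beta<2$ and $L\ge3$.*

*(i) There is an estimator $\widehat{\mathcal L}_n$ such that, uniformly over $\mathcal S$,*

$$\widehat{\mathcal L}_n-(\mathcal L^c+\mathcal L^d)=O_{\mathbb P}\big(\Delta_n^{(2-\beta)/4}\big).$$

*The estimators $\widehat{\mathcal L}_n^d$ of $\mathcal L^d$ and $\widehat{\mathcal L}_n-\widehat{\mathcal L}^d_n$ of $\mathcal L^c$ have errors $O_{\mathbb P}(s_n^{2/\beta-1})$, uniformly over $\mathcal S$.*

*(ii) For $\mathcal L=\mathcal L^d$ and for $\mathcal L=\mathcal L^c$,*

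$$\lim_{A\to0}\liminf_n\ \inf_{T_n}\ \sup_{\mathcal S}\ \mathbb P\big(|T_n-\mathcal L|\ge A(s_n')^{2/\beta-1}\big)\ge\frac12,$$

*where $T_n$ ranges over all estimators.*

For example, when $\beta=3/2$, the sum can be estimated at the rate $\Delta_n^{1/8}$, whereas the optimal rate for each part is $\Delta_n^{1/12}$. The estimator of the sum is a variant of the one used in [15] for continuous volatility.

### 4.4. What is gained by pooling jumps?

So far the model without common jumps was a standard one, and the alternative was constructed. We now reverse these roles. Suppose that

$$\lambda_n\to\infty,\qquad\lambda_n\Delta_n^{1/4}\to0,\qquad0<h_n\le\Delta_n^{1/4},\tag{4.1}$$

and consider on $[0,T]$ the model

$$X_t=\int_0^te^{Z_s/2}\,dW_s-\frac{N_t}{\lambda_n},\qquad Z_t=B_t+h_nN_t'.\tag{4.2}$$

Relative to the underlying filtration, $(W,B)$ is a standard two-dimensional Brownian motion, $N'$ is a Poisson process with rate $\lambda_n$, and $N$ is a counting process. As in the simulations of [13], more frequent price jumps are smaller.

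Under the alternative, $N=N'$. Under the null hypothesis, $N$ and $N'$ have no common jump, and $N$ has an arbitrary predictable intensity with values in $[\lambda_n/\Lambda,\Lambda\lambda_n]$. The constant $\Lambda\ge1$ is fixed. The volatility has the same law under both hypotheses, so only the timing of the price jumps is in question.

Let $\mathcal R_n^\Lambda$ be the infimum, over all tests, of the sum of the maximal type I error and the type II error.

**Theorem 4.3.** *There are universal constants $0<A_0<A_1$ such that the following holds under (4.1).*

*(i) If $\Lambda>1$ and $h_n\le A_0(\log\Lambda)\,\Delta_n^{1/4}/\sqrt{\log\lambda_n}$ for large $n$, then $\mathcal R_n^\Lambda\to1$.*

*(ii) If $\Lambda>1$ and $h_n\ge A_1(\log\Lambda)\,\Delta_n^{1/4}/\sqrt{\log\lambda_n}$ for large $n$, then $\mathcal R_n^\Lambda\to0$.*

*(iii) If $\Lambda=1$ and $h_n\sqrt{\lambda_n}/\Delta_n^{1/4}\to\infty$, then $\mathcal R_n^\Lambda\to0$.*

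The test in (iii) averages the estimated volatility jumps. The test in (ii) counts those that exceed a suitable level.

## 5. Conclusion

The scale $\Delta_n^{1/4}$ appears in [13] as the precision of a local estimator. When the jump intensity may depend on the latent volatility and on past returns, it is also a limit on what the law of the observations can identify. Many price jumps do not remove this limit, and with infinite variation jumps the unidentified contributions add up to slower rates.

We have treated only semimartingale volatility, without observation noise. For $\beta>3/2$, our upper and lower bounds differ by an arbitrarily small power of $\Delta_n$.

## 6. Proofs

### 6.1. Preliminaries

The constant $K$ may change from line to line and never depends on $n$. We write $\Delta=\Delta_n$ when no confusion with a jump can arise.

By a *bounded generator* on $\mathbb R^d$ we mean a family of operators

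$$\mathcal A_tf(w)=b_t(w)\cdot\nabla f(w)+\tfrac12\operatorname{tr}\big(C_t(w)\nabla^2f(w)\big)+\int\big(f(w+v)-f(w)-v\cdot\nabla f(w)\big)F_t(w,dv)$$

with Borel coefficients, such that $C$ is symmetric nonnegative, $F$ is a positive kernel, and $|b|+|C|+\int|v|^2F(dv)$ is bounded. We use the following special case of [17], Theorem 1.5.

**Superposition principle.** *Let $\mathcal A$ be a bounded generator. Let $(\mu_t)$ be a weakly continuous family of probability measures such that*

$$\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(\mathcal A_sf)\,ds,\qquad f\in C_c^2(\mathbb R^d).$$

*Then the martingale problem for $\mathcal A$ has a càdlàg solution whose law at each time $t$ is $\mu_t$.*

Such a solution is a semimartingale with the corresponding characteristics ([12], Theorem II.2.42). The principle also applies on a bounded time interval, by setting $\mathcal A_t=0$ afterwards.

Let $(X,Z)$ start from $0$ and solve the martingale problem for a bounded generator $\mathcal A$ on $\mathbb R^2$. For $t\in I(n,i)$, put

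$$Y_t=(X_\Delta,\dots,X_{(i-1)\Delta},X_t)\in\mathbb R^i,$$

and let $\mu_t$ be the law of $(Y_t,Z_t)$. We let $\mathcal A$ act on a function $f(y,z)$ through its last two variables. We write $f_x$ for the derivative in the last coordinate of $y$, and $y\oplus x$ for the result of adding $x$ to this coordinate.

**Lemma 6.1.** *For each $i$, let $(\widetilde{\mathcal A}_t)_{t\in I(n,i)}$ be a bounded generator on $\mathbb R^{i+1}$ that moves only the last two coordinates. Its coefficients may depend on all coordinates. Suppose that*

$$\mu_t(\widetilde{\mathcal A}_tf)=\mu_t(\mathcal A_tf),\qquad t\in I(n,i),\ f\in C_c^2.\tag{6.1}$$

*Then there is a semimartingale $(\widetilde X,\widetilde Z)$, starting from $0$, whose characteristics are the coefficients of $\widetilde{\mathcal A}_t$ evaluated at $(\widetilde Y_{t-},\widetilde Z_{t-})$, and such that $(\widetilde Y_t,\widetilde Z_t)$ has law $\mu_t$ for all $t$.*

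*Proof.* On the closure of $I(n,i)$, the laws of $(X_\Delta,\dots,X_{(i-1)\Delta},X_t,Z_t)$ are weakly continuous and solve the forward equation for $\mathcal A$. By (6.1), they solve it for $\widetilde{\mathcal A}$. Let $Q_i$ be a solution given by the superposition principle. Its first $i-1$ coordinates are constant in time.

The initial law of $Q_{i+1}$ is the image of the terminal law of $Q_i$ under duplication of the price coordinate. We may therefore continue a path of $Q_i$ according to a regular conditional distribution of $Q_{i+1}$ given its initial point. Conditioning on the initial point preserves the martingale property. The Ionescu Tulcea theorem then gives the process on $[0,\infty)$. ∎

In all our applications, $Z_t$ has a density, and $Y_t$ has a density conditionally on the path of $Z$. Hence $\mu_t$ has a density $m_t(y,z)$, which we take to be jointly Borel in $(t,y,z)$.

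### 6.2. Estimates

**Lemma 6.2.** *Under (M), for all $t>0$ and $u\in\mathbb R$,*

$$\int|m_t(y,z-u)-m_t(y,z)|\,dy\,dz\le\frac{K|u|}{(t\wedge\sqrt\Delta)^{1/2}},$$

*where $K$ depends only on $a$, $\Sigma$ and $\theta$.*

*Proof.* Put $\ell=t\wedge\sqrt\Delta$, and define for $s\le t$

$$\psi(s)=\big(1-(t-s)/\ell\big)^+,\qquad Z^u=Z+u\psi.\tag{6.2}$$

Then $dZ^u_s=(a(Z_s^u)+g_s)\,ds+dB_s$, where $g=u\psi'+a(Z)-a(Z^u)$. We have $|g_s|\le K|u|\ell^{-1}1_{\{s>t-\ell\}}$. By Girsanov's theorem, the relative entropy of the law of $Z^u$ with respect to that of $Z$ is at most $Ku^2/\ell$.

Let $\xi$ be the vector of increments of $X-J$ over the nonempty intervals $I_j=I(n,j)\cap[0,t]$. Given $Z$, its components are independent and Gaussian, with means and variances

$$M_j(Z)=b|I_j|+\theta\int_{I_j}\Sigma(Z_s)\big(dZ_s-a(Z_s)\,ds\big),\qquad V_j(Z)=(1-\theta^2)\int_{I_j}\Sigma(Z_s)^2\,ds.$$

Itô's formula for a primitive of $\Sigma$ gives a pathwise version of $M_j$, valid for both $Z$ and $Z^u$. Hence

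$$M_j(Z^u)-M_j(Z)=\theta\int_{I_j}\big(\Sigma(Z_s^u)-\Sigma(Z_s)\big)dB_s+\theta\int_{I_j}\Sigma(Z_s^u)g_s\,ds.$$

The second moment of this difference is at most $K|I_j|\big(u^2+\mathbb E\int_{I_j}g_s^2\,ds\big)$. Both variances lie between $|I_j|/K$ and $K|I_j|$, and they differ by at most $K|u||I_j|$. So the expected relative entropy between the two Gaussian laws is at most $K\big(u^2+\mathbb E\int_{I_j}g_s^2\,ds\big)$. It vanishes unless $I_j$ meets $(t-\ell,t]$, which happens for at most $\ell/\Delta+2\le3/\ell$ indices.

By the chain rule, the relative entropy of the law of $(Z^u,\xi)$ with respect to that of $(Z,\xi)$ is at most $Ku^2/\ell$. Now add the independent increments of $J$ to $\xi$, and keep only the terminal value of the first component. This does not increase the relative entropy, and it leads to the laws of $(Y_t,Z_t+u)$ and $(Y_t,Z_t)$. Pinsker's inequality gives the result. ∎

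The next lemma extracts a part of $m_t$ that stays below $m_t$ after a small shift in $z$.

**Lemma 6.3.** *Let $m(y,z)$ be a probability density such that $\int|m(y,z-u)-m(y,z)|\,dy\,dz\le V|u|$ for all small $u$. Let $R>0$. There are a version of $m$ and a Borel function $q\ge0$ such that $\int q\ge1-4RV$ and, for all $y$, $z$ and $|u|\le R$,*

$$q(y,z-u)\le m(y,z),\qquad|q(y,z-u)-q(y,z)|\le\frac{|u|}{2R}\,m(y,z).\tag{6.3}$$

*The construction is measurable in any additional parameter.*

*Proof.* By Fatou's lemma, $m(y,\cdot)$ has finite essential variation for almost every $y$, and the integral of this variation over $y$ is at most $V$. For such $y$, take the right-continuous version, which is a limit of one-sided averages. For the other $y$, set $m=0$. Define

$$m_*(y,z)=\inf_{|v|<2R}m(y,z+v),\qquad q(y,z)=\frac1{2R}\int_{z-R}^{z+R}m_*(y,z')\,dz'.$$

The infimum may be taken over rational $v$, which gives the measurability.

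The difference $m(y,z)-m_*(y,z)$ is at most the variation of $m(y,\cdot)$ on $[z-2R,z+2R]$. Therefore $\int q=\int m_*\ge1-4RV$.

Next, $m_*(y,z')\le m(y,z)$ whenever $|z'-z|<2R$. This gives the first inequality in (6.3). For the second, $2R\,(q(y,z-u)-q(y,z))$ is the difference of two integrals of $m_*$ over intervals of length $|u|$. Both integrals lie in $[0,|u|\,m(y,z)]$. ∎

The last estimate concerns the local volatility estimators. Put $w_n=\Delta^{1-\beta/2}$.

**Lemma 6.4.** *Uniformly over $\mathcal S$, for all $i\ge0$ and $k\ge1$,*

$$\begin{aligned}\mathbb E\big((\widehat c(k)_i-c_{i\Delta})^2\mid\mathcal F_{i\Delta}\big)&\le K(1/k+k\Delta+w_n^2),\\
\big|\mathbb E(\widehat c(k)_i-c_{i\Delta}\mid\mathcal F_{i\Delta})\big|&\le K(1/k+k\Delta+w_n).\end{aligned}$$

*Proof.* The conditional mean and the conditional second moment of $c_{t+s}-c_t$, given $\mathcal F_t$, are at most $Ks$ in modulus.

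Let $t_0=(j-1)\Delta$. On $I(n,j)$, consider the bounded process

$$\exp\Big(\mathrm i\,\frac{X_t-X_{t_0}}{\sqrt\Delta}+\frac{c_{t_0}(t-t_0)}{2\Delta}\Big).$$

By Itô's formula, its drift has modulus at most

$$K\Big(\frac1{\sqrt\Delta}+\frac{|c_t-c_{t_0}|}\Delta+\int\Big(\frac{x^2}\Delta\wedge\frac{|x|}{\sqrt\Delta}\Big)\nu_\beta(dx)\Big).$$

The last integral is at most $K\Delta^{-\beta/2}$, and $\sqrt\Delta\le w_n$. Thus

$$\big|\mathbb E\big(\cos(\Delta_j^nX/\sqrt\Delta)\mid\mathcal F_{t_0}\big)-e^{-c_{t_0}/2}\big|\le Kw_n.$$

It follows that the argument of $\Psi$ in $\widehat c(k)_i$ differs from $e^{-c_{i\Delta}/2}$ by three terms. The first is an average of $k$ bounded martingale differences. The second is bounded by $Kw_n$. The third is an average of the variables $e^{-c_{(i+j-1)\Delta}/2}-e^{-c_{i\Delta}/2}$, whose conditional means and second moments are $O(k\Delta)$. Taylor's formula for $\Psi$ gives both claims. ∎

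### 6.3. Proofs of Theorem 3.1 and Corollary 3.3

*Step 1.* For $f\in C_c^2$, put

$$\begin{aligned}D_{x,h}f(y,z)&=f(y\oplus x,z+h)-f(y,z)-xf_x(y,z)-hf_z(y,z),\\
E_{x,h,v}f&=xh\,f_{xz}+h^2(1-v)f_{zz}.\end{aligned}$$

The generator of (2.1) is

$$\mathcal Af=bf_x+af_z+\tfrac12\Sigma^2f_{xx}+\theta\Sigma f_{xz}+\tfrac12f_{zz}+\int D_{x,0}f\,\nu(dx).$$

Taylor's formula in $z$, applied to $f$ and to $f_x$, gives the identity

$$D_{x,h}f(y,z)=D_{x,0}f(y,z+h)+\int_0^1E_{x,h,v}f(y,z+vh)\,dv.\tag{6.4}$$

In words, a common jump from the level $z$ acts like a pure price jump from the level $z+h$, together with a diffusion term spread between the two levels.

*Step 2.* Apply Lemmas 6.2 and 6.3 to $m_t$, with $R=\|h\|/(2\eta)\ge\|h\|$. This gives functions $q_t$. For $|u|\le\|h\|$, set

$$\varphi_t(u;y,z)=\frac{q_t(y,z-u)}{m_t(y,z)},$$

with $0/0=0$. By (6.3), $\varphi_t$ takes values in $[0,1]$ and $|\varphi_t(u)-\varphi_t(0)|\le\eta$. Moreover, $m_t\varphi_t(u)=q_t(y,z-u)$ everywhere.

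Writing $h$ for $h(x)$, define

$$\widetilde{\mathcal A}_tf=\mathcal Af+\int\Big(\varphi_t(0)D_{x,h}f-\varphi_t(h)D_{x,0}f-\int_0^1\varphi_t(vh)E_{x,h,v}f\,dv\Big)\nu(dx).\tag{6.5}$$

This operator has the same drift as $\mathcal A$. Its jump kernel and diffusion matrix are those of (3.2) and (3.3), with $\varphi$ in place of $\phi$. The kernel is positive because $0\le\varphi\le1$.

The matrix has diagonal entries $\Sigma^2$ and $1-e$, and off-diagonal entry $\theta\Sigma-e'$, where

$$0\le e\le\int h^2\,d\nu,\qquad|e'|\le\int|xh|\,d\nu.$$

By (3.1), $(\theta-e'/\Sigma)^2\le1-e$, so the matrix is nonnegative. Thus $\widetilde{\mathcal A}$ is a bounded generator.

*Step 3.* The integrand in (6.5) is at most $K_f(x^2+h^2)$ in modulus, so Fubini's theorem applies. For fixed $x$, its integral against $m_t$ equals

$$\int\Big(q_t(y,z)D_{x,h}f-q_t(y,z-h)D_{x,0}f-\int_0^1q_t(y,z-vh)E_{x,h,v}f\,dv\Big)dy\,dz.$$

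Translate $z$ in the last two terms. By (6.4), the result is zero. Hence (6.1) holds.

Lemma 6.1 now gives (a) and (b), with $\phi_t(u)=\varphi_t(u;\widetilde Y_{t-},\widetilde Z_{t-})$. The process has no fixed time of discontinuity, so

$$\mathbb E(\phi_t(u))=\int q_t(y,z-u)\,dy\,dz=\int q_t.$$

For $t\ge\sqrt\Delta$, this is at least $1-KR\Delta^{-1/4}$. This proves (c). ∎

*Proof of Corollary 3.3.* Take $h(x)=h_n1_{\{|x|>\Delta^\varpi\}}$, with $h_n>0$ chosen to give equality in (3.1). Then

$$h_n\le K\Delta^{\varpi\beta/2}=o(\Delta^{1/4}),\qquad\int|xh|\,d\nu\le K\Delta^{\varpi(1-\beta/2)}\to0.$$

Hence $\int h^2d\nu\to1$. With $\eta_n=(h_n\Delta^{-1/4})^{1/2}$, inequality (3.4) gives $\int_0^T(1-\pi_t)\,dt\to0$.

By (3.3), $\mathbb E\langle\widetilde Z^c\rangle_T\to0$. The compensator of $\sum_{t\le T}(\Delta\widetilde Z_t)^2$ is $\int h^2d\nu\int_0^T\phi_t(0)\,dt$, which tends to $T$ in $L^1$. The compensated sum has variance at most $Th_n^2$. So $\sum_{t\le T}(\Delta\widetilde Z_t)^2\to T$ in probability.

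Finally, $\sup_{t\le T}|\widetilde Z_t|$ is bounded in probability, and $(\Sigma^2)'$ is bounded and locally bounded away from zero. Thus the continuous part of $[\widetilde c,\widetilde c]_T$ tends to zero, while its jump part stays away from zero in probability. ∎

### 6.4. Proof of the lower bounds in Theorems 4.1 and 4.2

Take $a=b=\theta=0$, $\Sigma(z)^2=2+\tanh z$, $\nu=\nu_\beta$ and $\eta=1/2$. For $\alpha\in(0,1/2]$, put

$$\varepsilon=(s_n')^{2/\beta},\qquad h(x)=\alpha s_n'\operatorname{sgn}(x)1_{\{|x|>\varepsilon\}}.$$

Then $\int h^2d\nu\le2\alpha^2$ and $\int|xh|\,d\nu\to0$, so (3.1) holds for large $n$.

In the first three steps we construct a model with continuous volatility and a twin of it, both in $\mathcal S$, such that

$$\limsup_n\int_0^T(1-\pi_t)\,dt\le K\alpha,\tag{6.6}$$

where $K$ does not depend on $\alpha$.

*Step 1.* If $\beta\le3/2$, we use (2.1) and Theorem 3.1. Then (6.6) follows from (3.4). In both models $1\le c\le3$ and $F_t\le2\nu_\beta$. By Itô's formula, the drift of $c$ and the density of its predictable bracket are at most $2$ in modulus. So both models belong to $\mathcal S$.

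*Step 2.* If $\beta>3/2$, we first modify the very small jumps of (2.1) so that they hide short-term changes of $c$. Let $\tau=\Delta^{1/2+\delta}$, and fix an integer $d$ with $\delta(d-1)\ge1$. Choose a bounded even function $\chi$, supported by $\{1\le|x|\le2\}$, such that

$$\int x^2\chi(x)\,dx=1,\qquad\int x^{2j}\chi(x)\,dx=0\quad(2\le j<d).$$

Put $\chi_\tau(x)=\tau^{-3}\chi(x/\tau)$ and $w=\kappa\tau^{2-\beta}$. The constant $\kappa>0$ is chosen so that $w|\chi_\tau(x)|\le|x|^{-1-\beta}$.

Let $\ell$ be a multiple of $\Delta$ with $\ell\sim w^2\Delta^\delta$. For large $n$ we have $s_n'\le\sqrt\ell$ and $2\tau<\varepsilon$. Let $\underline t$ be the left endpoint of the block $(j\ell,(j+1)\ell]$ that contains $t$, and set

$$g_t=\big((c_{\underline t}-c_t)\wedge w\big)\vee(-w).$$

We keep $Z=B$. Given $Z$, let $X$ have independent centered increments, with diffusion coefficient $c_t$ and Lévy measure $\nu_\beta(dx)+g_t\chi_\tau(x)\,dx$. This measure lies between $0$ and $2\nu_\beta$, so the model belongs to $\mathcal S$.

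Add $Z_\ell,Z_{2\ell},\dots,Z_{\underline t}$ to the frozen coordinates of $Y_t$. On each sampling interval, the enlarged state has a bounded generator and a density $m_t$. The proof of Lemma 6.1 is unchanged, except that the coordinate $z$ is also duplicated at the end of each block.

*Step 3.* Still with $\beta>3/2$, let $t\in I(n,i)$ satisfy $t-(i-1)\Delta\ge\Delta^{1+\delta}$. We claim that Lemma 6.3 applies to $m_t$ with

$$V=K(t-\underline t)^{-1/2}.\tag{6.7}$$

Put $Z^u=Z+u\psi$, where now $\psi(s)=(s-\underline t)^+/(t-\underline t)$. This leaves the path up to $\underline t$ unchanged. The laws of $Z^u$ and $Z$ on $[0,t]$ are at $L^1$ distance at most $|u|(t-\underline t)^{-1/2}$.

There are at most $\ell/\Delta$ nonempty intervals $I=I(n,j)\cap(\underline t,t]$, and each has length at least $\Delta^{1+\delta}$. Let $p_I^u$ be the conditional density of the increment of $X$ over $I$ when the volatility path is given by $Z^u$. By conditional independence,

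$$\int|m_t(y,z-u)-m_t(y,z)|\,dy\,dz\le\frac{|u|}{\sqrt{t-\underline t}}+\sum_I\mathbb E\|p_I^u-p_I^0\|_1.\tag{6.8}$$

Let $C(u)$ and $G(u)$ be the values of $\int_Ic_s\,ds$ and $\int_Ig_s\,ds$ along $Z^u$. Both functions are Lipschitz with constant $K|I|$. The Lévy–Khintchine formula gives, for almost every $u$,

$$\partial_up_I^u=\tfrac12C'(u)(p_I^u)''+G'(u)\,\mathcal Kp_I^u,\qquad\mathcal Kp(y)=\int\big(p(y-x)-p(y)\big)\chi_\tau(x)\,dx.$$

Taylor's formula and the moment conditions on $\chi$ yield

$$\|\mathcal Kp\|_1\le K\|p''\|_1,\qquad\|\mathcal Kp-\tfrac12p''\|_1\le K\tau^{2d-2}\|p^{(2d)}\|_1.$$

The density $p_I^u$ is a convolution with a Gaussian density of variance at least $|I|$. So its derivative of order $2j$ has $L^1$ norm at most $K|I|^{-j}$ for $j\le d$. In particular, $\|\partial_up_I^u\|_1\le K$ always.

On the event $\{\sup_{\underline t\le s\le t}|c_s-c_{\underline t}|\le w/2\}$, the truncation in $g$ is inactive for $|u|<w/2$. Then $G'=-C'$, and

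$$\|\partial_up_I^u\|_1\le K(\tau^2/|I|)^{d-1}\le K\Delta.$$

The complement of this event has probability at most $Ke^{-w^2/(K\ell)}\le K\Delta$. Hence the sum in (6.8) is at most $K\ell|u|$ for $|u|<w/2$. This proves (6.7).

For these $t$, take $q_t$ from Lemma 6.3 with $R=\|h\|$. For the other $t$, take $q_t=0$. The integrand in (6.5) vanishes for $|x|\le\varepsilon$, and for $|x|>\varepsilon$ the jump kernel is still $\nu_\beta$. So Steps 2 and 3 of Section 6.3 apply unchanged.

We obtain a twin in $\mathcal S$ that satisfies (3.3). Its jumps with $|x|>\varepsilon$ are described by (3.2) and (3.5), and it has no other volatility jumps. Moreover,

$$\int_0^T(1-\pi_t)\,dt\le K\Delta^\delta+K\alpha s_n'/\sqrt\ell,$$

which gives (6.6).

*Step 4.* We now treat all $\beta\in(1,2)$. Put

$$\mu_p=\int_{\{|x|>\varepsilon\}}|x|^p\nu_\beta(dx),\qquad H_p=\sum_{t\le T}|\Delta\widetilde X_t|^p1_{\{\Delta\widetilde Z_t\ne0\}}.$$

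In the representation (3.5), let $H_p^*$ be the sum of $|x|^p$ over all atoms with $t\le T$, $|x|>\varepsilon$ and $v\le1$. Then $H_p\le H^*_p$, and

$$\mathbb E(H_p^*-H_p)=\mu_p\int_0^T(1-\pi_t)\,dt.\tag{6.9}$$

The law of $H_p^*/\mu_p$ does not depend on $\alpha$, and it converges to the law of a strictly positive variable. Indeed, if $p\le\beta$, then $\mu_p\to\infty$ and the variance of $H_p^*$ is at most $T\mu_p$, so the limit is $T$. If $p>\beta$, the limit is $\sum_{t\le T}|\Delta J_t|^p/\int|x|^pd\nu_\beta$.

Similarly, by (3.3), the variable $-\langle\widetilde X^c,\widetilde Z^c\rangle_T/(\alpha s_n'\mu_1)$ is at most $T$ and has mean $\int_0^T\pi_t\,dt$.

Fix $\gamma>0$. By (6.6), (6.9) and Markov's inequality, we can choose $\kappa_1>0$ and then $\alpha$ so that, for large $n$, with probability at least $1-\gamma$,

$$H_p\ge\kappa_1\mu_p,\qquad H_1\ge\kappa_1\mu_1,\qquad-\langle\widetilde X^c,\widetilde Z^c\rangle_T\ge\kappa_1\alpha s'_n\mu_1.$$

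By Doob's inequality, $\widetilde Z$ stays in a fixed compact interval up to time $T$ with probability at least $1-\gamma$. On this interval $(\Sigma^2)'$ is bounded away from zero. Also $xh(x)\ge0$ and $s_n'\mu_1\asymp(s_n')^{2/\beta-1}$. So there is $\kappa_2>0$ such that, for large $n$, the twin satisfies with probability at least $1-2\gamma$

$$U(p)\ge\kappa_2\rho_p(s_n'),\qquad\mathcal L^d\ge\kappa_2(s_n')^{2/\beta-1},\qquad\mathcal L^c\le-\kappa_2(s_n')^{2/\beta-1}.$$

All three functionals vanish in the model with continuous volatility, and the observations have the same law in both models. Hence $\mathcal R_n(A\rho_p(s'_n))\ge1-2\gamma$ when $A\le\kappa_2$. Likewise, when $A\le\kappa_2/2$, the error probabilities of any estimator in the two models add up to at least $1-2\gamma$. Since $\gamma$ is arbitrary, both lower bounds follow. ∎

### 6.5. Proof of the upper bounds in Theorems 4.1 and 4.2

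All bounds below are uniform over $\mathcal S$. We write $\varepsilon=\varepsilon_n$ and note that $\varepsilon\ge\Delta^{1/(2\beta)}$.

*Step 1.* For $t\in I(n,i)$ with $i$ interior, put

$$e_t=D_i-\Delta c_t=\big(\widehat c(k_n)_i-c_t\big)-\big(\widehat c(k_n)_{i-k_n-1}-c_{t-}\big).$$

For all other $t$, put $e_t=0$. By Lemma 6.4, the first term has conditional second moment at most $Ks_n^2$ at any stopping time. The second term is predictable and has second moment at most $Ks_n^2$. We condition at the jump times for the first term and use the compensator for the second. This gives

$$\mathbb E\Big(\sum_{t\le T}|\Delta X_t|^p1_{\{|\Delta X_t|>\varepsilon\}}|e_t|^j\Big)\le Ks_n^j\int_{\{|x|>\varepsilon\}}|x|^p\nu_\beta(dx),\qquad j=1,2.\tag{6.10}$$

Denote the sum on the left by $E(p,j)$.

*Step 2.* Let $u=\varepsilon\Delta^\iota$, where $\iota>0$ satisfies $\iota+1/(2\beta)\le1/2$ and $3\beta\iota<1/2$. A given sampling interval contains at least $j$ jumps of modulus larger than $v$ with probability at most $(K\Delta v^{-\beta})^j$. So, with probability tending to one, no interval in $[0,T]$ contains three jumps of modulus larger than $u$.

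Remove from $X$ its jumps of modulus larger than $u$. Over one interval, the remaining process has drift at most $Ku$. Its martingale part has jumps at most $u$ and bracket at most $K\Delta\le Ku^2$. By the Burkholder–Rosenthal inequality, its increments have $q$th moments at most $K_qu^q$ for every $q\ge2$. Thus, with probability tending to one, they are all at most $\varepsilon/2$ in modulus.

Let $x_i$ be a jump of $X$ of largest modulus in $I(n,i)$, and let $x_i'$ be the next largest. They are taken to be zero if absent. We have shown that, with probability tending to one,

$$|\Delta_i^nX-x_i|\le\varepsilon+|x_i'|\qquad\text{for all }i\le T/\Delta.\tag{6.11}$$

For $M\ge1$ we also have $\mathbb P(\max_i|x_i'|>M\varepsilon)\le KM^{-2\beta}$.

Let $\Omega_{n,M}$ be the event on which (6.11) holds and $\max_i|x_i'|\le M\varepsilon$. On this event, every $i\in\mathcal I_n$ satisfies

$$|x_i|>\varepsilon,\qquad\frac{|x_i|}{2M}\le|\Delta_i^nX|\le3|x_i|,\qquad|\Delta_i^nX-x_i|\le2M\varepsilon.$$

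Moreover, every jump of modulus larger than $5M\varepsilon$ in an interior interval is one of the $x_i$ with $i\in\mathcal I_n$.

*Step 3.* Let $B_n$ be the sum of $(\Delta X_t)^2+(\Delta c_t)^2$ over the times $t\le T$ outside the interior intervals. Then $\mathbb E(B_n)\le K\sqrt\Delta$. On $\Omega_{n,M}$, Step 2 gives

$$\begin{aligned}\widehat U_n(p)&\le K\big(U(p)+E(p,2)\big),\\
U(p)&\le K_M\big(\widehat U_n(p)+E(p,2)+\varepsilon^p[c,c]_T+B_n\big).\end{aligned}$$

By (6.10), and since $\varepsilon^p+\sqrt\Delta\le K\rho_p(s_n)$, the three error terms have expectations at most $K\rho_p(s_n)$. Apply Markov's inequality, and let $n$, $A$ and $M$ tend to infinity in this order. This proves Theorem 4.1(i).

On the same event,

$$|\widehat{\mathcal L}_n^d-\mathcal L^d|\le3E(1,1)+5M\sum_{t\le T}(|\Delta X_t|\wedge\varepsilon)|\Delta c_t|+B_n.$$

By (6.10) and the Cauchy–Schwarz inequality, the right-hand side has expectation at most

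$$K_M\big(s_n\varepsilon^{1-\beta}+\varepsilon^{1-\beta/2}+\sqrt\Delta\big)\le K_Ms_n^{2/\beta-1}.$$

This proves the claim about $\mathcal L^d$.

*Step 4.* Let $k=\lceil\Delta^{-\beta/2}\rceil$ and $\ell=k\Delta\asymp w_n$. Put $\overline c_j=\widehat c(k)_{jk}$ and $\xi_j=X_{j\ell}-X_{(j-1)\ell}$, and define

$$\widehat{\mathcal L}_n=\sum_{j=2}^{[T/\ell]-1}\xi_j(\overline c_j-\overline c_{j-2}).$$

With $\zeta_j=\overline c_j-c_{j\ell}$, we have

$$\widehat{\mathcal L}_n=\sum_j\xi_j(c_{j\ell}-c_{(j-1)\ell})+\sum_j\xi_j\zeta_j-\sum_j\xi_j(\overline c_{j-2}-c_{(j-1)\ell}).$$

Since $1/k\le\ell$, Lemma 6.4 shows that the conditional mean and second moment of $\zeta_j$, given $\mathcal F_{j\ell}$, are $O(\ell)$.

By integration by parts, the first sum differs from $[X,c]_T$ by $O(\sqrt\ell)$ in $L^1$. In the second sum, the conditional means of the $\zeta_j$ contribute at most $K\ell\sum_j|\xi_j|$, which is $O(\sqrt\ell)$ in $L^1$. The rest of that sum is a martingale with variance $O(\ell)$. The third sum is the integral with respect to $X$ of a predictable process with second moment $O(\ell)$.

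Therefore $\widehat{\mathcal L}_n-[X,c]_T=O_{\mathbb P}(\Delta^{(2-\beta)/4})$. We have $[X,c]_T=\mathcal L^c+\mathcal L^d$ and $\Delta^{(2-\beta)/4}=o(s_n^{2/\beta-1})$. This completes the proof of Theorem 4.2(i). ∎

### 6.6. Proof of Theorem 4.3

We write $\lambda=\lambda_n$, $h=h_n$ and $k=k_n$.

*Step 1.* For (i), consider the alternative with $e^{z/2}$ replaced by $\Sigma_n(z)=\exp\big(((z\wedge n)\vee(-n))/2\big)$. This model has a bounded generator. It coincides with the alternative on $[0,T]$ with probability tending to one. Let $m_t$ be its densities. We claim that, with $A_0=1/11$ and for large $n$,

$$\int\big(m_t(y,z)-\Lambda m_t(y,z-u)\big)^+dy\,dz\le\lambda^{-2},\qquad u=\pm h,\quad t\ge\sqrt\Delta.\tag{6.12}$$

Take $\psi$ as in (6.2), so that $\ell=\sqrt\Delta$. Let $\xi$ be the vector of increments of $X^c$ over the intervals $I_j=I(n,j)\cap[0,t]$. Let $P$ and $P^u$ be the laws of $(B,N,\xi)$ and $(B+u\psi,N,\xi)$. The densities $m_t(y,z)$ and $m_t(y,z-u)$ are the images of $P$ and $P^u$ under the same map. So the left-hand side of (6.12) is at most $P(dP/dP^u>\Lambda)$.

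Put $V_j(Z)=\int_{I_j}\Sigma_n(Z_s)^2ds$ and $1+d_j=V_j(Z)/V_j(Z-u\psi)$. Under $P$,

$$\log\frac{dP}{dP^u}=-u\int_0^t\psi'(s)\,dB_s+\frac{u^2}{2\ell}+\frac12\sum_j\big(d_j\zeta_j^2-\log(1+d_j)\big),$$

where, given $(B,N)$, the $\zeta_j$ are independent standard normal variables. We have $|d_j|\le2h$, and at most $3/\ell$ of the $d_j$ are nonzero.

Let $s\ge1$ satisfy $sh\le1/4$. Given $(B,N)$, the $j$th term contributes to the $s$th moment of $dP/dP^u$ the factor

$$(1+d_j)^{-s/2}(1-sd_j)^{-1/2}\le e^{s^2d_j^2}\le e^{4s^2h^2}.$$

The Brownian term contributes at most $e^{s^2h^2/\ell}$. Markov's inequality then gives

$$P(dP/dP^u>\Lambda)\le\Lambda^{-s}\exp\big(13s^2h^2/\sqrt\Delta\big).$$

The choice $s=3\log\lambda/\log\Lambda$ is admissible for large $n$. It yields the bound $\lambda^{-3+117A_0^2}$, which proves (6.12).

*Step 2.* Put $x=-1/\lambda$ and

$$q_t(y,z)=m_t(y,z)\wedge\Lambda m_t(y,z+h),\qquad\varphi_t=\frac{q_t(y,z)}{m_t(y,z)},\qquad\varphi_t'=\frac{q_t(y,z-h)}{m_t(y,z)},$$

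with $0/0=0$. Then $\varphi_t\le1$ and $\varphi'_t\le\Lambda$.

In the generator, replace the uncompensated jump $(x,h)$, which has rate $\lambda$, by three uncompensated jumps:

- $(x,h)$ at rate $\lambda(1-\varphi_t)$;
- $(0,h)$ at rate $\lambda\varphi_t$;
- $(x,0)$ at rate $\lambda\varphi_t'$.

This changes $\mu_t(\mathcal Af)$ by $\lambda$ times

$$\int q_t(y,z)\big(f(y,z+h)-f(y\oplus x,z+h)\big)dy\,dz+\int q_t(y,z-h)\big(f(y\oplus x,z)-f(y,z)\big)dy\,dz,$$

which is zero. Lemma 6.1 gives a process $(\widetilde X,\widetilde Z)$ whose observations have the same law as in the model of Step 1.

Let $N^1$, $N^2$ and $N^3$ count its jumps of the three types. The process $N'=N^1+N^2$ has intensity $\lambda$, so it is a Poisson process. By Lévy's theorem, $W=\int\Sigma_n(\widetilde Z)^{-1}d\widetilde X^c$ and $B=\widetilde Z-hN'$ form a standard two-dimensional Brownian motion.

By thinning an independent Poisson measure, construct a counting process $N^4$ with intensity $\lambda(1/\Lambda-\varphi_t')^+$. Then (4.2), with $N=N^3+N^4$, defines a model in the null hypothesis.

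This model coincides with $\widetilde X$ on $[0,T]$, unless $N^1_T+N^4_T>0$ or $\sup_{t\le T}|\widetilde Z_t|>n$. By (6.12),

$$\mathbb E(N_T^1+N_T^4)\le2\lambda\big(\sqrt\Delta+T\lambda^{-2}\big)\to0.$$

So the total variation distance between the laws of the observations under this null model and under the alternative tends to zero. This proves (i).

*Step 3.* For (ii) and (iii), let $\mathcal J_n$ be the set of interior $i$ with $|\Delta_i^nX|>1/(2\lambda)$. Put

$$Q_i=\log\frac{\sum_{j=1}^k(\Delta^n_{i+j}X)^2}{\sum_{j=1}^k(\Delta^n_{i-j}X)^2},$$

and let $Q_i^0$ be the same variable computed from $\int e^{B/2}dW$. The $Q^0_i$ are identically distributed, and $Q_i^0$ depends only on the increments of $(W,B)$ over $[(i-k-1)\Delta,(i+k)\Delta]$.

We have $\lambda^2k\Delta\to0$. So, with probability tending to one, the distinct jump times of $N$ and $N'$ in $[0,T]$ are more than $2(k+2)\Delta$ apart from each other and from $0$ and $T$. Also, $\max_i|\Delta^n_iX^c|=o_{\mathbb P}(1/\lambda)$. Both statements hold uniformly over the two hypotheses.

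Consequently, with probability tending to one, $\mathcal J_n$ is the set of indices of the intervals that contain a jump of $N$, and for all $i\in\mathcal J_n$,

$$Q_i=Q_i^0\ \text{ under the null hypothesis},\qquad Q_i=Q_i^0+h\ \text{ under the alternative}.\tag{6.13}$$

The variable $|Q_i^0|$ is at most the oscillation of $B$ over its window, plus two terms distributed as $|\log(\chi^2_k/k)|$. Standard Gaussian and chi-square bounds give a universal constant $K_0$ such that

$$\mathbb E\big((Q_i^0)^2\big)\le K_0\sqrt\Delta,\qquad\mathbb P\big(|Q_i^0|>v\Delta^{1/4}\big)\le K_0e^{-v^2/K_0}\quad(0\le v\le\Delta^{-1/4}).\tag{6.14}$$

If $\Lambda=1$, then under both hypotheses $N$ is a Poisson process independent of $(W,B)$. Given $N$, on the event that its jumps are separated as above, the $Q_i^0$ at these jumps are independent. So the average of the $Q_i^0$ over $\mathcal J_n$ is $\mathbb E(Q^0_{k+1})+O_{\mathbb P}(\Delta^{1/4}\lambda^{-1/2})$. Reject when the average of the $Q_i$ over $\mathcal J_n$ exceeds $\mathbb E(Q_{k+1}^0)+h/2$. By (6.13), this proves (iii).

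*Step 4.* Now let $\Lambda>1$, and put $G(v)=\mathbb P(Q_{k+1}^0>v)$. We show that, if $A_1=5\sqrt{K_0}\vee1$, then for large $n$ there is a level $v_n$ such that

$$G(v_n-h)\ge\tfrac12\lambda^{-1/2},\qquad G(v_n)\le\Lambda^{-2}G(v_n-h).\tag{6.15}$$

By (6.14), there is $y_0=-K\Delta^{1/4}$ with $G(y_0)\ge1/2$. Put $y_j=y_0+jh$ and $j_n=[\log\lambda/(4\log\Lambda)]$. For large $n$ we have $y_{j_n}\ge(A_1/5)\Delta^{1/4}\sqrt{\log\lambda}$. So (6.14) gives $G(y_{j_n})\le K_0/\lambda$.

If $G(y_j)>\Lambda^{-2}G(y_{j-1})$ held for all $1\le j\le j_n$, we would have $G(y_{j_n})\ge\frac12\lambda^{-1/2}$. This is impossible for large $n$. Take the first $j$ for which the inequality fails. Then $v_n=y_j$ satisfies (6.15).

*Step 5.* Let $\lambda(t)$ be the intensity of $N$. The martingale $N-\int\lambda(t)\,dt$ remains a martingale when $\sigma(W,B)$ is added to $\mathcal F_0$. Indeed, for bounded $\sigma(W,B)$-measurable $\xi$, the martingale $\mathbb E(\xi\mid\mathcal F_t)$ is continuous, hence orthogonal to it.

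Let $H(v)$ be the union of the interior intervals $I(n,i)$ with $Q_i^0>v$. This set is $\sigma(W,B)$-measurable. Therefore

$$\mathbb E\Big(\Big(\int_{H(v)}dN_t-\int_{H(v)}\lambda(t)\,dt\Big)^2\Big)\le\Lambda\lambda TG(v).$$

The Lebesgue measure of $H(v)$ has mean $(T+o(1))G(v)$. Since the $Q_i^0$ are $2k$-dependent, its variance is at most $Kk\Delta\,G(v)\le KG(v)/\lambda$.

Put $M_n=\lambda TG(v_n-h)$, which tends to infinity by (6.15). Let $S_n$ be the number of $i\in\mathcal J_n$ with $Q_i>v_n$. By (6.13), (6.15) and the preceding bounds,

$$S_n/M_n\le\Lambda^{-1}+o_{\mathbb P}(1)$$

uniformly under the null hypothesis, whereas $S_n/M_n\to1$ in probability under the alternative. The critical region $\{S_n>M_n/\sqrt\Lambda\}$ proves (ii). ∎
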